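# A Short Proof of Unbiasedness for the Hypothesizing Distributed Kalman Filter with Control Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given for the theorem of Fischer, Reinhardt, and Hanebeck on adding control inputs to the Hypothesizing Distributed Kalman Filter (HKF) at the controller. The theorem states that the fused estimate is unbiased although the sensors do not know the inputs. It requires invertible system and fused correction matrices, zero-mean noise, and initial estimates that are unbiased or absent. We obtain it by subtracting two one-step recursions, whereupon the inputs cancel for every realization of the noise. The argument therefore also covers arbitrary deterministic gains and inputs generated by feedback.

## 1. Introduction

When several sensors report to a controller over a lossy network, it is useful to let each packet summarize all measurements of its sender, so that a later packet makes up for a lost one. The Distributed Kalman Filter [2, 3] provides summaries that add up to the central Kalman estimate, as long as all measurement models are known everywhere and all summaries arrive. The Hypothesizing Distributed Kalman Filter (HKF) [4, 5, 6] works with a guess of the global measurement model instead, and removes the resulting bias with a correction matrix.

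In a control loop, the sensors generally do not know which inputs were applied. Three lines of work on inputs are relevant here. Gupta, Hassibi, and Murray [7] split a Kalman estimate into a part computed from the measurements and a part computed from the inputs. Pfaff et al. [8] include inputs in an information form of the Distributed Kalman Filter. Fischer, Reinhardt, and Hanebeck [1] treat the HKF, where the guessed model may be wrong. Their Theorem 4.1, the central result of what they designate as the main part of their paper, gives an input term that makes the corrected estimate unbiased.

The only proof of that theorem known to us is in [1, Appendix A]. It writes the estimate, the correction matrix, the state, and the measurements as sums over the entire past. It then takes expectations, reorders the nested sums, and matches the coefficient of every input.

In this contribution, we replace that calculation by the comparison of a single time step. No recursion is solved, no sums are reordered, and no auxiliary result is used. The hypotheses are those of [1] or weaker: the system matrix and the fused correction matrix are invertible, the noise has zero mean, and initial estimates, if any, are unbiased. The proof covers both initializations proposed in [1] and allows the inputs to depend on the measurements.

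The ingredients are not new. The correction matrix was designed in [4, 5] to preserve unbiasedness from step to step in the absence of inputs (see also [1, Sec. 4.1]). Moving a linear observation forward in time by means of the inverse dynamics is familiar from square-root information filtering [9]. Our observation is that the input term of [1] is exactly what this step produces. We have not been able to consult the full texts of [4–6, 8] or of the journal version of [1], so our comparison refers to the arXiv version.

Sec. 2 fixes the model. Sec. 3 contains the theorem, its proof, and its consequences, and Sec. 4 concludes. The other theorem of [1], a separation principle, is not needed for any of this. For completeness, Appendix A proves it for linear sensor algorithms and Markovian buffer ages, and shows that it can fail for nonlinear sensor algorithms.

## 2. Problem Formulation

A plant with state $x_k\in\mathbb R^n$ is observed by $M$ sensors,

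$$
x_{k+1}=Ax_k+Bu_k+w_k, \tag{1}
$$

$$
y_k^i=C^ix_k+v_k^i,\qquad i=1,\dots,M. \tag{2}
$$

As in [1], the matrix $A$ is invertible and the noise terms $w_k$, $v_k^i$ have zero mean. In [1] they are also Gaussian, white, and mutually independent, with covariance matrices $\Xi$ and $\Theta^i$. Theorem 3.1 does not need these further properties.

The inputs $u_k$ are arbitrary. They may be deterministic, or they may be computed from the measurements by any control law. At time $k$, the controller knows $u_0,\dots,u_{k-1}$ from the acknowledgments of the actuator, whereas the sensors do not know them. The task is to form an estimate $\hat x_k$ at the controller that is *unbiased*, meaning $\mathrm E\{\hat x_k-x_k\}=0$.

## 3. Unbiased Estimator

### 3.1. Hypothesizing Distributed Kalman Filter

With each sensor $i$, the HKF associates a local vector $z_t^i$ and a correction matrix $\Delta_t^i$. Given gains $K_t$ and $L_t^i$, put $F_t=K_{t+1}A$. A prediction followed by a filter step then reads

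$$
z_{t+1}^i=F_tz_t^i+L_{t+1}^iy_{t+1}^i, \tag{3}
$$

$$
\Delta_{t+1}^i=F_t\Delta_t^iA^{-1}+L_{t+1}^iC^i. \tag{4}
$$

The initial values satisfy

$$
\mathrm E\{z_0^i-\Delta_0^ix_0\}=0. \tag{5}
$$

This includes both initializations of [1].

- **(a) From measurements.** Take $z_0^i=0$ and $\Delta_0^i=0$. Then $z_1^i=L_1^iy_1^i$ and $\Delta_1^i=L_1^iC^i$.
- **(b) From initial estimates.** Given unbiased estimates $\bar x_0^i$ with covariance matrices $\bar P_0^i$, take $\Delta_0^i=P_0(\bar P_0^i)^{-1}$ and $z_0^i=\Delta_0^i\bar x_0^i$, where $P_0^{-1}=\sum_i(\bar P_0^i)^{-1}$.

The HKF computes its gains from a hypothesis $H_t$ about the global measurement model:

$$
\begin{aligned}
P_{t|t-1}&=AP_{t-1}A^\top+\Xi, & P_t&=\big(P_{t|t-1}^{-1}+H_t\big)^{-1},\\
K_t&=P_tP_{t|t-1}^{-1}, & L_t^i&=P_t(C^i)^\top(\Theta^i)^{-1}.
\end{aligned}\tag{6}
$$

In case (a), this recursion starts with $P_1=H_1^{-1}$, and $K_1$ is irrelevant. We use (6) only in Lemma 3.1.

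Fix a time $k$, and let $\mathcal G$ be the set of sensors whose values are available to the controller at that time. The fused variables are

$$
z_t^f=\sum_{i\in\mathcal G}z_t^i,\qquad \Delta_t^f=\sum_{i\in\mathcal G}\Delta_t^i,\qquad 0\le t\le k.
$$

The same set $\mathcal G$ is used for all $t\le k$, as in [1, Corollary 4.1 and (A.1)]. In the notation of [1], our $z_t^i$, $\Delta_t^i$, $H_t$, and $\mathcal G$ are $\underline x_t^i$, $\mathbf\Delta_t^{x_i}$, $(\mathbf P_t^z)^{-1}$, and $G_k^f$.

### 3.2. Inclusion of Control Inputs

Write $G_{s..t}=F_{t-1}\cdots F_s$, with $G_{t..t}=I$. The input term of [1], called $\underline x_t^{u_f}$ there, is

$$
c_t^f=\sum_{s=0}^{t-1}G_{s..t}\,\Delta_s^fA^{-1}Bu_s. \tag{7}
$$

Equivalently, $c_0^f=0$ and $c_{t+1}^f=F_t\big(c_t^f+\Delta_t^fA^{-1}Bu_t\big)$.

The following theorem contains [1, Theorem 4.1].

**Theorem 3.1.** *Consider (1)–(5) with invertible $A$, zero-mean noise, and arbitrary inputs. Let the set $\mathcal G$ and the matrices $K_t$, $L_t^i$, $\Delta_0^i$ be deterministic but otherwise arbitrary. If $\Delta_k^f$ is invertible, then*

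$$
\hat x_k=(\Delta_k^f)^{-1}\big(z_k^f+c_k^f\big)
$$

*is an unbiased estimate of $x_k$. Moreover, the error $\hat x_k-x_k$ is the same random vector for every choice of the inputs.*

**Proof.** All sums run over $i\in\mathcal G$. Adding (3) to the recursion for $c^f$ gives

$$
z_{t+1}^f+c_{t+1}^f=F_t\big(z_t^f+c_t^f+\Delta_t^fA^{-1}Bu_t\big)+\sum_iL_{t+1}^iy_{t+1}^i. \tag{8}
$$

Multiplying (4) by $x_{t+1}$ and inserting (1) and (2) gives

$$
\Delta_{t+1}^fx_{t+1}=F_t\big(\Delta_t^fx_t+\Delta_t^fA^{-1}(Bu_t+w_t)\big)+\sum_iL_{t+1}^i\big(y_{t+1}^i-v_{t+1}^i\big).
$$

Subtract the second equation from the first. The inputs and the measurements cancel, and $e_t=z_t^f+c_t^f-\Delta_t^fx_t$ satisfies

$$
e_{t+1}=F_t\big(e_t-\Delta_t^fA^{-1}w_t\big)+\sum_iL_{t+1}^iv_{t+1}^i. \tag{9}
$$

By (5), $e_0$ has zero mean, and it involves no input. By (9), the same holds for every $e_t$, and hence for $\hat x_k-x_k=(\Delta_k^f)^{-1}e_k$. $\square$

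**Remark 3.1.** The invertibility of $\Delta_k^f$ is implicit in [1], where the same inverse defines the estimate. It is needed only at the final time $k$. Without it, the proof still gives $\mathrm E\{e_k\}=0$.

The two further results of [1, Sec. 4.2] follow from the same recursions. The first lets the controller keep one input term per sensor, so that $\mathcal G$ need not be known in advance.

**Corollary 3.1.** *Let $c_0^i=0$ and $c_{t+1}^i=F_t\big(c_t^i+\Delta_t^iA^{-1}Bu_t\big)$. Then $c_k^f=\sum_{i\in\mathcal G}c_k^i$.*

**Proof.** Summing over $i\in\mathcal G$ gives the initial value and the recursion of $c^f$. $\square$

The second is the property called global optimality in [1].

**Lemma 3.1.** *Let the gains be given by (6), with the inverses there existing, and suppose that*

$$
H_t=\sum_{i\in\mathcal G}(C^i)^\top(\Theta^i)^{-1}C^i\qquad\text{for }1\le t\le k.
$$

*Use initialization (a) and put $t_0=1$, or use (b) with the sum taken over $\mathcal G$ and put $t_0=0$. Then, for $t_0\le t\le k$, we have $\Delta_t^f=I$, and $\hat x_t$ is the estimate of the central Kalman filter for the sensors in $\mathcal G$, started from $(z_{t_0}^f,P_{t_0})$.*

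**Proof.** Both initializations give $\Delta_{t_0}^f=I$ and $c_{t_0}^f=0$. If $\Delta_t^f=I$, then (4) and (6) yield

$$
\Delta_{t+1}^f=P_{t+1}\big(P_{t+1|t}^{-1}+H_{t+1}\big)=I.
$$

Thus (8) becomes

$$
\hat x_{t+1}=P_{t+1}\Big(P_{t+1|t}^{-1}(A\hat x_t+Bu_t)+\sum_{i\in\mathcal G}(C^i)^\top(\Theta^i)^{-1}y_{t+1}^i\Big).
$$

Together with (6), this is the Kalman filter in information form. $\square$

Without inputs, this is the usual one-step argument for distributed Kalman filters; see, e.g., [10, Sec. 4].

### 3.3. Application

Since the gains in Theorem 3.1 are arbitrary, the situations that arise in a network need no separate proofs.

**Delayed and lost packets.** Suppose that the newest value received from sensor $i$ is $z_\tau^i$, with $\tau<k$. Apply the theorem with $L_t^i=0$ for $\tau<t\le k$. The contributions of this sensor become

$$
\begin{aligned}
z_k^i&=G_{\tau..k}\,z_\tau^i,\qquad \Delta_k^i=G_{\tau..k}\,\Delta_\tau^iA^{-(k-\tau)},\\
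c_k^i&=G_{\tau..k}\Big(c_\tau^i+\Delta_\tau^i\sum_{s=\tau}^{k-1}A^{-(s-\tau+1)}Bu_s\Big).
\end{aligned}
$$

The time $\tau$ may differ from sensor to sensor. These are the prediction formulas of [1, Sec. 4.3], except that the factor $G_{\tau..k}$ acting on $c_\tau^i$ is missing there.

**Random networks.** Let $\mathcal G$ and the gains depend on the realization of the network, and let that realization be independent of the noise, the initial state, and the initial estimates. Conditioning on it reduces the situation to Theorem 3.1. Hence the estimate is conditionally unbiased whenever $\Delta_k^f$ is invertible.

**Time-variant models.** The proof is unchanged if $A$, $B$, and $C^i$ carry time indices and every $A_t$ is invertible. A skipped filter step is the case $K_t=I$, $L_t^i=0$. Consecutive filter steps combine into a single one with stacked measurements.

## 4. Conclusion

For invertible $A$ and zero-mean noise, the sum $z_t^f+c_t^f$ and the transformed state $\Delta_t^fx_t$ obey the same recursion up to zero-mean terms. Under the initial condition (5), this proves the unbiasedness theorem of [1] whenever the fused correction matrix is invertible.

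It also shows that, for fixed gains, the estimation error is that of the HKF without inputs. Error analyses of that filter therefore remain valid in closed loop. How to choose the hypothesis $H_t$ for a given network is a separate question, which we have not addressed.

## Appendix A. Optimal Control Law

This appendix concerns the separation theorem [1, Theorem 3.1] and is independent of Sec. 3. The model is taken from [11]. The argument is the classical one of completing the square and showing that the inputs do not affect the estimation error [12].

At time $k$, the controller sends a sequence $U_k$ of inputs for the times $k,\dots,k+N_A$. The actuator applies the current entry of the newest sequence it has received, or a default $u^d$ if there is no such entry. Let $\theta_k$ be the age of the sequence used, with $\theta_k=N_A+1$ for the default. Let $\xi_k$ consist of $x_k$, all earlier sent inputs that can still be applied, and $u^d$. The buffer initially holds default values.

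Write $|a|_W^2=a^\top Wa$. For $Q\succeq0$ and $R\succ0$, the cost is

$$
J=\mathrm E\Big\{|x_K|_Q^2+\sum_{k=0}^{K-1}\big(|x_k|_Q^2+|u_k|_R^2\big)\Big\}.
$$

The input $u_k$ is a block of $U_k$ if $\theta_k=0$, and a block of $\xi_k$ otherwise. Hence there are matrices $\tilde A_l$, $\tilde B_l$, $\tilde Q_l\succeq0$, $\tilde R_l\succeq0$ such that, with $\tilde w_k=(w_k,0)$,

$$
\xi_{k+1}=\tilde A_{\theta_k}\xi_k+\tilde B_{\theta_k}U_k+\tilde w_k,\qquad
|x_k|_Q^2+|u_k|_R^2=|\xi_k|^2_{\tilde Q_{\theta_k}}+|U_k|^2_{\tilde R_{\theta_k}}.
$$

As in [11], we take $\theta$ to be a Markov chain with known transition probabilities $p_{jl}$, and we take $\theta_{-1}$ as given. The chain, the realization of the sensor network, $x_0$, and all noise terms are mutually independent, and $x_0$ and the noise terms are square-integrable.

The information $\mathcal I_k$ consists of $U_{0:k-1}$, $\theta_{0:k-1}$, and the time-stamped sensor packets received at times $1,\dots,k$. A law is admissible if each $U_k$ is a square-integrable function of $\mathcal I_k$.

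Starting from $S_K(j)=\operatorname{diag}(Q,0)$, define $S_k(j)\succeq0$, $M_k(j)\succeq0$, and $\Lambda_k(j)$ by completing the square in $U$:

$$
\sum_lp_{jl}\Big(|\xi|^2_{\tilde Q_l}+|U|^2_{\tilde R_l}+|\tilde A_l\xi+\tilde B_lU|^2_{S_{k+1}(l)}\Big)
=|\xi|^2_{S_k(j)}+|U-\Lambda_k(j)\xi|^2_{M_k(j)}. \tag{A.1}
$$

This is possible because the left side is a positive semidefinite form. If its terms involving $U$ are $|U|_M^2+2U^\top N\xi$, take $M_k(j)=M$ and $\Lambda_k(j)=-M^\dagger N$. This is the feedback matrix of [11, (35)], and it does not depend on the sensors.

**Theorem A.1.** *Under the assumptions of this appendix, suppose that every sensor packet is a fixed linear function of the measurements its sender has taken so far. Then $U_k=\Lambda_k(\theta_{k-1})\,\mathrm E\{\xi_k\mid\mathcal I_k\}$ minimizes $J$ among the admissible laws.*

**Proof.** Put $\hat\xi_k=\mathrm E\{\xi_k\mid\mathcal I_k\}$, and evaluate $S_k$, $M_k$, $\Lambda_k$ at $\theta_{k-1}$. Given $(\xi_k,U_k,\theta_{k-1})$, the variable $\theta_k$ has distribution $p_{\theta_{k-1},\cdot}$. The noise $w_k$ is independent of all four variables. Taking expectations in (A.1) and summing over $k$, the terms $\mathrm E|\xi_k|^2_{S_k}$ telescope, and we obtain

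$$
\begin{aligned}
J&=\gamma+\sum_{k=0}^{K-1}\mathrm E|U_k-\Lambda_k\xi_k|^2_{M_k}\\
&=\gamma+\sum_{k=0}^{K-1}\mathrm E|U_k-\Lambda_k\hat\xi_k|^2_{M_k}+\sum_{k=0}^{K-1}\mathrm E|\Lambda_k(\xi_k-\hat\xi_k)|^2_{M_k}.
\end{aligned}\tag{A.2}
$$

Here $\gamma=\mathrm E|\xi_0|^2_{S_0}+\sum_k\mathrm E|\tilde w_k|^2_{S_{k+1}}$ does not depend on the law. The second equality holds because $U_k$, $\Lambda_k$, and $M_k$ are functions of $\mathcal I_k$. It remains to show that the last sum does not depend on the law either.

Let $x_k^\circ$ be the state of the plant with the same noise and zero input. Let $\mathcal J_k$ consist of $\theta_{0:k-1}$ and the packets that would have been received from that plant up to time $k$. We claim that $\mathcal I_k$ and $\mathcal J_k$ determine each other. This is clear for $k=0$. If it holds at all earlier times, then each of $\mathcal I_k$ and $\mathcal J_k$ determines $U_{0:k-1}$, and hence $u_{0:k-1}$. By linearity, each received packet differs from its zero-input counterpart by a known function of $u_{0:k-1}$, which proves the claim.

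Since $\xi_k-(x_k^\circ,0)$ is a function of $\mathcal I_k$, it follows that

$$
\xi_k-\hat\xi_k=\big(x_k^\circ-\mathrm E\{x_k^\circ\mid\mathcal J_k\},\,0\big),
$$

which does not depend on the law. $\square$

**Remark A.1.** In [1], the sensor algorithm is allowed to be arbitrary. In that generality the statement is false, because of the known dual effect of nonlinear encoders [13].

To see this, take a scalar plant with one sensor, perfect channels, $A=B=C=Q=R=1$, $K=2$, $u^d=0$, and standard normal $x_0$, $w_k$, $v_k$. Let the sensor report only whether $y_k>b$. Equation (A.2) remains valid. For the best choice of $u_1$, it gives

$$
J=\text{const}+\tfrac52u_0^2+\tfrac12h(b-u_0),
$$

where $h(a)$ is the minimum mean squared error of estimating $x_0+w_0$ from the indicator of $x_0+w_0+v_1>a$. With $\varphi$ and $\Phi$ the standard normal density and distribution function,

$$
h(a)=2-\frac43\,\frac{\varphi(a/\sqrt3)^2}{\Phi(a/\sqrt3)\big(1-\Phi(a/\sqrt3)\big)}.
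$$

This function is smooth and not constant, so we can choose $b$ with $h'(b)\ne0$. Then $u_0=0$ is not optimal. But $\hat\xi_0=0$, so every law that is linear in $\hat\xi_0$ gives $u_0=0$.
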